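# Residual bounds for flexible QMR without a rank assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual norm of flexible QMR (FQMR) is bounded in terms of that of flexible GMRES (FGMRES) at an earlier step. The known comparison, due to Szyld and Vogel, requires linearly independent Lanczos vectors, and it contains their condition number and certain unspecified vectors. All three are removed. The new bound holds for $m$ steps without breakdown and relative preconditioning errors at most $\varepsilon\le m^{-4}$. It depends on the Lanczos process only through the sizes of the left vectors and of their scaling coefficients. When these stay bounded, FQMR attains the pseudospectral convergence factor of GMRES up to a loss per step of order $1/\min\{\sqrt m,\log(1/\varepsilon)\}$, times a squared logarithm. Examples show that a loss of order $1/\min\{\sqrt m,\log(1/\varepsilon)\}$ can occur.

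**Key words.** Krylov subspace methods, flexible preconditioning, two-sided Lanczos process, pseudospectra

**AMS subject classification.** 65F10

## 1. Introduction

The quasi-minimal residual (QMR) method [4] uses three-term recurrences to solve

$$Ax=b,\tag{1}$$

where $A$ is a nonsingular $n\times n$ matrix. With a right preconditioner $M$, it works with $B=AM^{-1}$. Szyld and Vogel [16] introduced a flexible version, FQMR, in which the systems with $M$ may be solved inexactly. It is a short-recurrence counterpart of Saad's FGMRES [13].

The main theorem of [16], recalled below as Theorem 3.1, extends Nachtigal's comparison of QMR and GMRES [10] to the flexible methods. It assumes that the matrix $V_{m+1}$ of Lanczos vectors has full rank, and the bound contains $\kappa_2(V_{m+1})$. Since FQMR enforces biorthogonality only between neighboring vectors, the algorithm controls neither of these. The bound also contains vectors whose size is not estimated, so it gives no rate of convergence.

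Much has since been learned about FGMRES; see Simoncini and Szyld [14], [15]. Güttel and Nyman obtained a sharp bound for inner residuals at most $1/2$ when the inner solver approximates $A^{-1}$ [7]. They also obtained an Elman-type bound, with a loss per step of order $\varepsilon$, when the field of values of $B$ excludes the origin [8]. Both results use the orthonormality of the Arnoldi basis. For Hermitian problems, perturbed short recurrences were analyzed by Paige [11], Greenbaum [6], and Golub and Ye [5]. For non-Hermitian problems, the perturbed Lanczos process is studied in [1], [12], and flexible BiCGStab in [2]. Tong and Ye [18] bound the residual of perturbed BiCG by a GMRES residual for a perturbed matrix, times an amplification factor that depends on the whole computation. We know of no earlier estimate of the rate of FQMR for general $B$ that uses only local information about the Lanczos vectors.

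In this paper we prove such an estimate. Suppose that FQMR runs for $m$ steps without breakdown, and that both methods have relative preconditioning errors at most $\varepsilon\le m^{-4}$. We show that, whenever $k+\sqrt k+5\le m$,

$$\|r_m^{FQ}\|\le \exp\Big(C\,\frac m\lambda\log^2K\Big)\,\rho^{m-k}\Big(\|r_k^{FG}\|+\varepsilon K^{Ck}\|r_0\|\Big).\tag{2}$$

Here $C$ is an absolute constant, $\lambda=\min\{\sqrt m,\log(1/\varepsilon)\}$, and $K=10\lambda^2\omega/\delta$. The number $\rho\le1$ is the convergence factor of the $2\delta\|B\|$-pseudospectrum of $B$, which is assumed to exclude the origin. The number $\omega$ bounds the left Lanczos vectors and their scaling coefficients, and it can be monitored during the iteration. The Lanczos vectors may be linearly dependent, the off-diagonal recurrence coefficients may be arbitrarily small, and $B$ need not be diagonalizable.

We also show that the exponent in (2) is best possible apart from the factor $C\log^2K$. In particular, even for bounded $\omega$, FQMR does not share the $O(\varepsilon)$ loss per step that [8] establishes for FGMRES, if the loss is measured against $\rho$.

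Section 2 recalls the algorithm and states our assumptions. In section 3 we compare the first steps of FQMR with FGMRES. In section 4 we estimate the progress of FQMR in the later steps and prove (2). The examples are constructed in section 5.

## 2. The FQMR algorithm

Arithmetic is exact and all norms are 2-norms.

**Algorithm 2.1 (FQMR [16]).** Given $x_0$, let $r_0=b-Ax_0$ and $v_1=r_0/\|r_0\|$. Choose $w_1$ with $w_1^Hv_1=1$, and set $v_0=w_0=0$ and $\beta_0=\gamma_0=0$. For $i=1,2,\dots$, compute $z_i\approx M^{-1}v_i$ and $\tilde z_i\approx M^{-H}A^Hw_i$, and set

$$\begin{aligned}
\alpha_i&=w_i^HAz_i,\\
\tilde v_{i+1}&=Az_i-\alpha_iv_i-\beta_{i-1}v_{i-1},&\gamma_i&=\|\tilde v_{i+1}\|,&v_{i+1}&=\tilde v_{i+1}/\gamma_i,\\
\tilde w_{i+1}&=\tilde z_i-\bar\alpha_iw_i-\gamma_{i-1}w_{i-1},&\beta_i&=\tilde w_{i+1}^Hv_{i+1},&w_{i+1}&=\tilde w_{i+1}/\bar\beta_i.
\end{aligned}$$

The $i$th iterate is $x_0+[z_1,\dots,z_i]y$, where $y$ minimizes $\big\|\|r_0\|e_1-T_{i+1,i}y\big\|$. The tridiagonal matrix $T_{i+1,i}$ has diagonal entries $\alpha_j$, superdiagonal entries $\beta_j$, and subdiagonal entries $\gamma_j$.

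The following assumption is in force in sections 2–4.

**Assumption 2.2.** The algorithm performs $m\ge5$ steps with $\beta_i\gamma_i\neq0$. For some $0<\varepsilon\le m^{-4}$, the errors $f_i=Az_i-Bv_i$ and $g_i=\tilde z_i-B^Hw_i$ satisfy

$$\|f_i\|\le\varepsilon\|B\|,\qquad\|g_i\|\le\varepsilon\|B\|\,\|w_i\|,\qquad 1\le i\le m.\tag{3}$$

Condition (3) holds if step $i$ uses a preconditioner $M_i$ with $\|AM_i^{-1}-B\|\le\varepsilon\|B\|$. It also allows $z_i$ and $\tilde z_i$ to come from unrelated inner iterations. We put

$$\omega=\max\Big\{\max_{i\le m+1}\|w_i\|,\ \max_{i\le m}|\beta_i|/\|B\|\Big\}\ge1.\tag{4}$$

Fix $0<\delta<1/(2\kappa_2(B))$. The pseudospectrum $\Lambda=\{\zeta:\sigma_{\min}(\zeta I-B)\le2\delta\|B\|\}$ then excludes the origin. Define

$$\rho=\inf\Big\{\big(\max_\Lambda|P|\big)^{1/d}:\ d\ge1,\ \deg P\le d,\ P(0)=1\Big\},\tag{5}$$

$$\lambda=\min\{\sqrt m,\log(1/\varepsilon)\},\qquad K=10\lambda^2\omega/\delta.\tag{6}$$

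The number $\rho$ is the asymptotic factor in the pseudospectral bound for GMRES [19]. It is less than one unless $\Lambda$ separates the origin from infinity. The set $\Lambda$ contains a disk of radius $2\delta\|B\|$ about an eigenvalue, so the maximum principle outside this disk gives $\rho\ge2\delta\ge1/K$. Note also that $\lambda>2$ and $K\ge100$.

Rescaling the preconditioner changes neither the iterates nor $\omega$ and $\rho$. In the proofs of sections 2–4 we therefore take $\|B\|=1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $O_*(a)$ for a scalar, vector, or matrix of norm at most $K^ca$.

For $1\le i\le m$ the recurrences read

$$Bv_i+f_i=\beta_{i-1}v_{i-1}+\alpha_iv_i+\gamma_iv_{i+1},\tag{7}$$

$$w_i^HB+g_i^H=\gamma_{i-1}w_{i-1}^H+\alpha_iw_i^H+\beta_iw_{i+1}^H,\tag{8}$$

and $|\alpha_i|\le2\omega$, $|\beta_i|\le\omega$, $\gamma_i\le5\omega$. Let $\tau_i=\min_y\|e_1-T_{i+1,i}y\|$, with $\tau_0=1$. Since $A[z_1,\dots,z_m]=V_{m+1}T_{m+1,m}$ and $V_{m+1}=[v_1,\dots,v_{m+1}]$ has unit columns,

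$$\|r_m^{FQ}\|\le\sqrt{m+1}\,\tau_m\|r_0\|.\tag{9}$$

Define scalars $\xi_i$ by

$$\xi_0=0,\qquad\xi_1=1,\qquad\beta_{i-1}\xi_{i-1}+\alpha_i\xi_i+\gamma_i\xi_{i+1}=0.\tag{10}$$

The vector $(\bar\xi_1,\dots,\bar\xi_{i+1})^T$ spans the orthogonal complement of the range of $T_{i+1,i}$. Hence

$$\tau_i^{-2}=\sum_{l=1}^{i+1}|\xi_l|^2,\qquad r_i^{FQ}=\|r_0\|\,\tau_i^2\sum_{l=1}^{i+1}\bar\xi_lv_l.\tag{11}$$

In particular, $\tau_i$ is nonincreasing.

Let $X_{ij}=w_i^Hv_j$, so that $|X_{ij}|\le\omega$ and $X_{ii}=1$ for $i\ge1$. The next lemma is the local biorthogonality of [16, Theorem 2.2], extended to unrelated inner solves.

**Lemma 2.3.** *For $0\le i\le m$,*

$$|\gamma_iX_{i,i+1}|\le2i\varepsilon\omega,\qquad|\beta_iX_{i+1,i}|\le2i\varepsilon\omega.\tag{12}$$

*Proof.* Multiply (7) by $w_i^H$ and (8) by $v_i$, and use $\alpha_i=w_i^H(Bv_i+f_i)$. This gives

$$\gamma_iX_{i,i+1}=-\beta_{i-1}X_{i,i-1},\qquad \beta_iX_{i+1,i}=-\gamma_{i-1}X_{i-1,i}+g_i^Hv_i-w_i^Hf_i.$$

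The claim follows by induction. ∎

## 3. FQMR and FGMRES

FGMRES, started from the same $x_0$, builds orthonormal vectors $v_i^{FG}$ and vectors $z_i^{FG}\approx M^{-1}v_i^{FG}$. At step $k$ it minimizes the residual norm over $x_0+\operatorname{span}\{z_1^{FG},\dots,z_k^{FG}\}$. Let $\mathcal E_m^{FQ}$ and $\mathcal E_m^{FG}$ have columns $z_i-M^{-1}v_i$ and $z_i^{FG}-M^{-1}v_i^{FG}$. The known comparison is as follows.

**Theorem 3.1 (Szyld and Vogel [16, Theorem 3.3]).** *If $V_{m+1}$ has full rank, then there exist vectors $y_j^{FQ}$ and $y_j^{FG}$ such that*

$$\|r_m^{FQ}\|\le\kappa_2(V_{m+1})\Big[\|r_m^{FG}\|+\sum_{j=0}^{m-1}\Big(\|A(M^{-1}A)^j\mathcal E_m^{FQ}y_j^{FQ}\|+\|A(M^{-1}A)^j\mathcal E_m^{FG}y_j^{FG}\|\Big)\Big].$$

We do not use this theorem. From now on, $r_k^{FG}$ is the residual after $k$ steps of any FGMRES run with

$$\|Az_i^{FG}-Bv_i^{FG}\|\le\varepsilon\|B\|,\qquad1\le i\le k.\tag{13}$$

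These errors need not be related to those of FQMR. We write $|P|_1$ for the sum of the moduli of the coefficients of a polynomial $P$.

We need two lemmas. The first combines the perturbed-matrix view of inexact GMRES (see [15]) with a standard bound on the roots of GMRES polynomials.

**Lemma 3.2.** *The vector $r_k^{FG}$ is the $k$th GMRES residual for $r_0$ and a matrix $B+E$ with $\|E\|\le\sqrt k\,\varepsilon\|B\|$. If $\|B\|=1$ and $\sqrt k\,\varepsilon\le\delta$, then there is a polynomial $P$ of degree at most $k$ with $P(0)=1$, $|P|_1\le K^k$, and*

$$\|P(B)v_1\|\le\|r_k^{FG}\|/\|r_0\|+\varepsilon K^{2k}.$$

*Proof.* Let $E=\sum_{i\le k}(Az_i^{FG}-Bv_i^{FG})(v_i^{FG})^H$ and $B'=B+E$. Then $Az_i^{FG}=B'v_i^{FG}$, which proves the first assertion.

Under the additional hypotheses, $\sigma_{\min}(B')\ge\delta$. Write $r_k^{FG}=P(B')r_0$, with $P(0)=1$ and $P$ of least degree. If $P(\zeta)=(1-\zeta/\nu)P_1(\zeta)$, then $u=P_1(B')r_0$ is nonzero, and the residual $u-B'u/\nu$ is orthogonal to $B'u$. Thus $|\nu|\ge\|B'u\|/\|u\|\ge\delta$, and so $|P|_1\le(1+1/\delta)^k\le K^k$. Finally, $\|P(B')-P(B)\|\le|P|_1k2^k\|E\|\le\varepsilon K^{2k}$. ∎

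The second lemma takes the place of the rank assumption. A unit triangular matrix with bounded entries can have an exponentially large inverse. However, it has few very small singular values, and a polynomial of low degree removes their effect.

**Lemma 3.3.** *Let $1\le\ell\le\lambda^2$. Let $L$ and $S$ be $\ell\times\ell$ matrices, where $L$ is unit lower triangular with entries of modulus at most $\omega$, and $\|S\|\le K^2$. There is a monic polynomial $q(\zeta)=\sum q_a\zeta^a$, of degree $p\le\sqrt\ell$ and with $|q|_1\le K^{3p}$, that has the following properties.*

*(i) For all $y_0,\dots,y_p\in\mathbb C^\ell$,*

$$\Big\|\sum_{a=0}^pq_ay_a\Big\|\le K^{c\sqrt\ell}\Big(\max_{a\le p}\|Ly_a\|+\max_{a<p}\|y_{a+1}-Sy_a\|\Big).\tag{14}$$

*(ii) Every point of $\mathbb C$ is the center of a circle of radius at most $\delta$ on which $|q|\ge K^{-\sqrt\ell}$.*

*Proof.* Let $p$ be the number of singular values of $L$ below $K^{-\sqrt\ell}$. Since $\det L=1$ and $\|L\|\le K$, we have $1\le K^{\ell-p\sqrt\ell}$, that is, $p\le\sqrt\ell$. Let the columns of $Q$ be the corresponding right singular vectors. Let $q$ be the characteristic polynomial of $S_0=Q^HSQ$, with $q=1$ if $p=0$. Then $|q|_1\le(1+K^2)^p\le K^{3p}$.

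Let $\Delta$ be the quantity in parentheses in (14). Write $y_a=Qu_a+y_a'$ with $Q^Hy_a'=0$. Then $\|y_a'\|\le K^{\sqrt\ell}\Delta$, and

$$u_{a+1}-S_0u_a=Q^H(y_{a+1}-Sy_a)+Q^HSy_a'.$$

It follows that $\|u_a-S_0^au_0\|\le K^{c\sqrt\ell}\Delta$ for $a\le p$. Since $q(S_0)=0$,

$$\sum q_ay_a=Q\sum q_a(u_a-S_0^au_0)+\sum q_ay_a',$$

which proves (i).

For (ii), let $p\ge1$ and let $\nu_1,\dots,\nu_p$ be the roots of $q$. On the circle $|\zeta-\zeta_0|=r$ we have $|q(\zeta)|\ge\prod_a\big|r-|\nu_a-\zeta_0|\big|$. By Chebyshev's theorem, a monic polynomial of degree $p$ has maximum modulus at least $2(\delta/4)^p$ on $[0,\delta]$. Since $\delta/4\ge1/K$, a suitable $r\in(0,\delta]$ exists. ∎

We can now compare the two methods.

**Theorem 3.4.** *Let Assumption 2.2 and (13) hold, with $k\ge0$ and $k+\sqrt k+5\le m$. Put $\ell=k+\lceil\sqrt k\rceil+4$. Then*

$$\tau_{\ell-1}\le K^{C\sqrt\ell}\,\|r_k^{FG}\|/\|r_0\|+\varepsilon K^{C\ell}.\tag{15}$$

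*Proof.* We have $\ell\le m$ and $k+\sqrt\ell\le\ell-2$. Call a quantity *negligible* if its norm is at most $\varepsilon K^{c\ell}$. Since $\tau_{\ell-1}\le1$, we may assume that $\varepsilon K^{c_0\ell}\le1$ for an absolute constant $c_0$ as large as we wish. Then $\ell\le\lambda^2$ and $\sqrt k\,\varepsilon\le\delta$, and the negligible quantities below have norm at most one.

*Step 1.* Let $V=[v_1,\dots,v_\ell]$ and $W=[w_1,\dots,w_\ell]$, and let $T$ be the leading $\ell\times\ell$ block of $T_{m+1,m}$. Write $X=W^HV=L+U$, with $L$ unit lower triangular and $U$ strictly upper triangular. By (7) and (8),

$$TX-XT=\gamma_\ell W^Hv_{\ell+1}e_\ell^T-\beta_\ell e_\ell w_{\ell+1}^HV+O_*(\varepsilon).$$

Following Paige [11], we separate the triangular parts. The matrices $TL-LT$ and $\beta_\ell e_\ell w_{\ell+1}^HV$ are lower triangular. The matrices $TU-UT$ and $\gamma_\ell W^Hv_{\ell+1}e_\ell^T$ are upper triangular. By (12), all four have diagonal $O_*(\varepsilon)$. Put $S=T-\beta_\ell e_\ell w_{\ell+1}^HV$, so that $\|S\|\le K^2$. Since $Le_\ell=e_\ell$, we obtain

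$$TL=LS+O_*(\varepsilon),\qquad TU-UT=\gamma_\ell W^Hv_{\ell+1}e_\ell^T+O_*(\varepsilon).\tag{16}$$

Let $Y=L^{-1}W^H$. Then $Yv_1=e_1$. Since $\|L^{-1}\|\le K^\ell$, (8) and (16) give

$$YB=SY+\beta_\ell e_\ell w_{\ell+1}^H+\text{negligible}.\tag{17}$$

We have $e_\ell^TT^ae_1=0$ for $a\le\ell-2$, and $Ue_1=0$. Induction on $a$, using (7) and (16), therefore shows that $B^av_1-VT^ae_1$ and $UT^ae_1$ are negligible for $a\le\ell-1$. Consequently,

$$YB^av_1=T^ae_1+\text{negligible},\qquad a\le\ell-1.\tag{18}$$

*Step 2.* Let $q$ be the polynomial of Lemma 3.3 for $L$ and $S$. For a unit vector $u$, take $y_a=YB^au$. Then $Ly_a=W^HB^au=O_*(1)$, and $y_{a+1}-Sy_a=O_*(1)$ by (17). Hence

$$\|Yq(B)\|\le K^{c\sqrt\ell}.\tag{19}$$

*Step 3.* Take $P$ from Lemma 3.2 and let $\Phi=qP$, so that $\deg\Phi\le\ell-2$. For $|\zeta|\le\delta$, put $R=(\zeta I-B)^{-1}$ and $y(\zeta)=YRv_1$. Then $\|R\|\le1/\delta$, and

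$$\Phi(\zeta)y(\zeta)=Yq(B)\,R\,P(B)v_1+YR\big(\Phi(\zeta)I-\Phi(B)\big)v_1.$$

The matrix $R(\Phi(\zeta)I-\Phi(B))$ is a polynomial in $B$ of degree at most $\ell-3$, with coefficients bounded by $K^{c\ell}$. By (18), the last two entries of the second term are negligible. By (19), for $i=\ell-1,\ell$,

$$|q(\zeta)P(\zeta)y_i(\zeta)|\le K^{c\sqrt\ell}\|r_k^{FG}\|/\|r_0\|+\varepsilon K^{c\ell}.$$

Divide by $|q|$ on a circle about the origin given by Lemma 3.3(ii), and apply the maximum principle to $Py_i$. Since $P(0)=1$, a bound of the same form holds for $|y_{\ell-1}(0)|$ and $|y_\ell(0)|$.

Finally, let $u=-y(0)=YB^{-1}v_1$, and let $u'$ consist of its first $\ell-1$ entries. Multiplying (17) by $B^{-1}v_1$ shows that the first $\ell-1$ entries of $e_1-Tu$ are negligible. Thus

$$e_1-T_{\ell,\ell-1}u'=\beta_{\ell-1}u_\ell e_{\ell-1}-\gamma_{\ell-1}u_{\ell-1}e_\ell+\text{negligible},$$

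and (15) follows. ∎

## 4. Bounds on residual norms

Theorem 3.4 is informative only while $\varepsilon K^{C\ell}<1$. For the later steps we use quantities whose errors grow only polynomially with the number of steps. Put

$$\eta=m^2\varepsilon,\qquad\mathcal D=\{\zeta:\ |\zeta|\le3,\ \sigma_{\min}(\zeta I-B)\ge\delta\}.$$

The set $\mathcal D$ contains the origin and the closed disk of radius $\delta$ about each point of $\partial\Lambda$. With $R=(\zeta I-B)^{-1}$, define

$$R_{ij}=w_i^HRv_j,\qquad d_i=R_{ii},\qquad s_i=\beta_iR_{i+1,i},\qquad t_i=\gamma_iR_{i,i+1}.$$

For $\zeta\in\mathcal D$ these are all $O_*(1)$, and (7), (8) give

$$(\zeta-\alpha_j)R_{ij}-\beta_{j-1}R_{i,j-1}-\gamma_jR_{i,j+1}=X_{ij}+O_*(\varepsilon),\qquad1\le j\le m,\tag{20}$$

$$(\zeta-\alpha_i)R_{ij}-\gamma_{i-1}R_{i-1,j}-\beta_iR_{i+1,j}=X_{ij}+O_*(\varepsilon),\qquad1\le i\le m.\tag{21}$$

Let

$$\Pi_i=\begin{bmatrix}1+t_i&-\gamma_id_i\\ \beta_id_{i+1}&-s_i\end{bmatrix}.\tag{22}$$

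The next lemma says that $\Pi_i$ is nearly a projector. Its exact form is a familiar identity for Green's functions of Jacobi matrices [17], related to the conservation laws of the discrete Neumann system [9].

**Lemma 4.1.** *For $\zeta\in\mathcal D$ and $0\le i\le m$,*

$$t_i-s_i=O_*(\eta),\qquad\beta_i\gamma_id_id_{i+1}-t_i(1+t_i)=O_*(\eta).\tag{23}$$

*Consequently, $\Pi_i^2-\Pi_i=O_*(\eta)$.*

*Proof.* Both expressions vanish for $i=0$. Taking $j=i$ in (20) and (21) gives

$$(\zeta-\alpha_i)d_i=1+s_{i-1}+t_i+O_*(\varepsilon)=1+t_{i-1}+s_i+O_*(\varepsilon).$$

Summation yields $t_i-s_i=O_*(m\varepsilon)$. Hence $(\zeta-\alpha_i)d_i=1+t_{i-1}+t_i+O_*(m\varepsilon)$.

Multiply (21) at the index pair $(i,i+1)$ by $\gamma_i$, multiply (20) at $(i-1,i)$ by $\gamma_{i-1}$, and subtract. The terms with $R_{i-1,i+1}$ cancel, and (12) gives

$$(\zeta-\alpha_i)(t_i-t_{i-1})=\beta_i\gamma_id_{i+1}-\beta_{i-1}\gamma_{i-1}d_{i-1}+O_*(m\varepsilon).$$

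After multiplication by $d_i$, the left-hand side is $t_i(1+t_i)-t_{i-1}(1+t_{i-1})+O_*(m\varepsilon)$. A second summation proves (23). Thus $\operatorname{tr}\Pi_i=1+O_*(\eta)$ and $\det\Pi_i=O_*(\eta)$, and the Cayley–Hamilton theorem gives the last assertion. ∎

We use $\Pi_i$ to construct decaying approximate solutions of the tridiagonal equations. For $\mathbf c=(a,b)^T\in\mathbb C^2$, put $\phi_i(\mathbf c)=av_{i+1}-bv_i$. Then

$$\Pi_i\mathbf c=\big(a+\gamma_iw_i^HR\phi_i(\mathbf c),\ \ \beta_iw_{i+1}^HR\phi_i(\mathbf c)\big)^T.$$

Given $1\le j\le m$ and a vector $\hat{\mathbf c}_j$, define for $i=j,\dots,m$

$$\begin{aligned}
\mathbf c_i&=(a_i,b_i)^T=\Pi_i\hat{\mathbf c}_i,\\
y_{i+1}&=w_{i+1}^HR\phi_i(\mathbf c_i),\\
\hat{\mathbf c}_{i+1}&=\big(\gamma_{i+1}y_{i+1},\ (\zeta-\alpha_{i+1})y_{i+1}-a_i\big)^T\qquad(i<m).
\end{aligned}\tag{24}$$

No division by $\beta_i$ or $\gamma_i$ occurs, so on $\mathcal D$ all three quantities are $O_*(\|\hat{\mathbf c}_i\|)$.

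**Lemma 4.2.** *Let $\zeta\in\mathcal D$. With errors $O_*(\eta\|\hat{\mathbf c}_i\|)$, we have*

$$b_i\approx\beta_iy_{i+1},\qquad\gamma_iw_i^HR\phi_i(\mathbf c_i)\approx0\qquad(j\le i\le m),\tag{25}$$

$$R\phi_{i+1}(\hat{\mathbf c}_{i+1})\approx R\phi_i(\mathbf c_i)-y_{i+1}v_{i+1}\qquad(j\le i<m),\tag{26}$$

$$\mathbf c_{i+1}\approx\hat{\mathbf c}_{i+1}\qquad(j\le i<m).\tag{27}$$

*Proof.* The relations (25) are the two components of $\Pi_i\mathbf c_i-\mathbf c_i=(\Pi_i^2-\Pi_i)\hat{\mathbf c}_i\approx0$. By (24), (25), and (7),

$$\phi_i(\mathbf c_i)-\phi_{i+1}(\hat{\mathbf c}_{i+1})=y_{i+1}\big[(\zeta-\alpha_{i+1})v_{i+1}-\gamma_{i+1}v_{i+2}\big]-b_iv_i\approx y_{i+1}(\zeta I-B)v_{i+1}.$$

This gives (26).

Put $\phi=\phi_{i+1}(\hat{\mathbf c}_{i+1})$ and $\psi=R\phi$. By (26) and the definition of $y_{i+1}$, we have $w_{i+1}^H\psi\approx0$, which gives the first component of (27). By (26), (25), and (12), we have $\gamma_iw_i^H\psi\approx0$. Now apply (8), with index $i+1$, to $\psi$, and use $B\psi=\zeta\psi-\phi$. We obtain

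$$\beta_{i+1}w_{i+2}^H\psi\approx-w_{i+1}^H\phi\approx(\zeta-\alpha_{i+1})y_{i+1}-a_i,$$

where the last step uses (12). This is the second component of (27). ∎

Next we show that (24) grows slowly on $\partial\Lambda$ and then transfer the bound to the origin. The use of polynomial approximation to obtain decay for inverses of band matrices goes back to [3].

**Lemma 4.3.** *There is an absolute constant $c_1$ with the following property. Let $\ell$ be an integer with $1\le\ell\le\lambda^2$, and put $H=K^{c_1\sqrt\ell}$ and $\theta=\rho H^{1/\ell}$. If $\eta H\le1$ and $\|\hat{\mathbf c}_j\|=1$, then at $\zeta=0$*

$$\|\hat{\mathbf c}_i\|\le H\theta^{i-j},\qquad j\le i\le m.\tag{28}$$

*Proof.* Keep $\hat{\mathbf c}_j$ fixed and regard the quantities in (24) as rational functions of $\zeta$. Their finite poles are eigenvalues of $B$.

*Step 1.* Let $1\le p\le\ell$, $j+p\le m$, and $\zeta\in\mathcal D$. Put $y=(y_{j+1},\dots,y_{j+p})^T$ and $\mu=\max_{j\le i\le j+p}\|\hat{\mathbf c}_i\|$. We have $a_j=O_*(1)$, and (27) gives $a_i=\gamma_iy_i+O_*(\eta\mu)$ for $j<i\le j+p$. By (24), $\mu=O_*(1+\|y\|+\eta\mu)$. For $c_1$ large, it follows that $\mu=O_*(1+\|y\|)$.

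Sum (26), using (27) and $p\le K$. For $j<i\le j+p+1$ this gives

$$R\phi_{i-1}(\mathbf c_{i-1})=R\phi_j(\mathbf c_j)-\sum_{j<l<i}y_lv_l+O_*(\eta\mu).$$

Multiplying by $w_i^H$, we get

$$y_i+\sum_{j<l<i}X_{il}y_l=O_*(1+\eta\|y\|).\tag{29}$$

For $j<i\le j+p$, relations (24), (25), and (27) also give

$$(\zeta-\alpha_i)y_i-\gamma_{i-1}y_{i-1}-\beta_iy_{i+1}=O_*(1+\eta\|y\|),\tag{30}$$

where the term with $y_{i-1}$ is omitted for $i=j+1$.

The first $p$ relations (29) bound $Ly$ for a unit lower triangular matrix $L$. Use the last one to eliminate $y_{j+p+1}$ from (30). Then (30) bounds $(\zeta I-S)y$, where $S$ is the block of $T_{m+1,m}$ with indices $j+1,\dots,j+p$, minus $\beta_{j+p}e_p(X_{j+p+1,j+1},\dots,X_{j+p+1,j+p})$.

The matrices $L$ and $S$ do not depend on $\zeta$, and they satisfy the hypotheses of Lemma 3.3. Applying (14) to the vectors $\zeta^ay$ gives

$$|q(\zeta)|\,\|y\|\le K^{c\sqrt\ell}(1+\eta\|y\|).$$

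Let $\zeta_0\in\partial\Lambda$ and take a circle about $\zeta_0$ as in Lemma 3.3(ii). On it, $\|y\|\le K^{c\sqrt\ell}(1+\eta\|y\|)$, with $c$ independent of $c_1$. For $c_1$ large, the last term can be absorbed into the left-hand side, and $\mu\le H$ on the circle. The maximum principle gives $\|\hat{\mathbf c}_{j+p}(\zeta_0)\|\le H$.

This holds for every starting index and every unit starting vector. Since (24) is linear, we can compose blocks of at most $\ell$ steps and obtain

$$\|\hat{\mathbf c}_i(\zeta_0)\|\le H^{1+(i-j)/\ell},\qquad\zeta_0\in\partial\Lambda,\quad j\le i\le m.$$

*Step 2.* We claim that $\hat{\mathbf c}_i=O(\zeta^{-(i-j)})$ as $\zeta\to\infty$. Since $R_{il}=X_{il}/\zeta+O(\zeta^{-2})$, the first row of $\Pi_i$ is bounded and the second is $O(\zeta^{-1})$. If $\hat{\mathbf c}_i=O(\zeta^{-p})$, then $a_i=O(\zeta^{-p})$ and $b_i=O(\zeta^{-p-1})$. Both

$$y_{i+1}=a_id_{i+1}-b_iR_{i+1,i}$$

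and

$$(\zeta-\alpha_{i+1})y_{i+1}-a_i=a_i\big[(\zeta-\alpha_{i+1})d_{i+1}-1\big]-b_i(\zeta-\alpha_{i+1})R_{i+1,i}$$

are then $O(\zeta^{-p-1})$, because $X_{i+1,i+1}=1$. This proves the claim.

Let $P$ and $d$ be as in (5), and let $u\in\mathbb C^2$ be a unit vector. The function $(u^H\hat{\mathbf c}_i)^dP^{i-j}$ is analytic outside $\Lambda$, including at infinity, and has no poles on $\partial\Lambda$. By the maximum principle,

$$|u^H\hat{\mathbf c}_i(0)|\le H^{1+(i-j)/\ell}\big(\max_\Lambda|P|\big)^{(i-j)/d}.$$

Taking the infimum over $P$ and $d$ proves (28). ∎

The following theorem estimates the progress made after any given step.

**Theorem 4.4.** *Under Assumption 2.2, for $0\le i\le m$,*

$$\tau_m\le\exp\Big(C\,\frac m\lambda\log^2K\Big)\rho^{m-i}\,\tau_i.\tag{31}$$

*Proof. Step 1.* Let $\ell=\lfloor(\lambda/(c_2\log K))^2\rfloor$, where $c_2$ is a large absolute constant. If $\ell=0$, then for $C\ge c_2$ the exponential in (31) is at least $K^m\ge\rho^{-m}$, and (31) follows from $\tau_m\le\tau_i$.

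Suppose that $\ell\ge1$, and take $H$ and $\theta$ from Lemma 4.3. Since $K^{c_2\sqrt\ell}\le e^\lambda\le1/\varepsilon$,

$$m\eta=m^3\varepsilon\le\varepsilon^{1/4}\le K^{-c_2\sqrt\ell/4}.$$

For $c_2$ large, Lemma 4.3 therefore applies, and the quantities $O_*(m\eta H)$ below have modulus at most $1/4$. Also $\ell\le m$ and $\sqrt\ell\ge\lambda/(2c_2\log K)$, so

$$H^{1+m/\ell}\le\exp\big(4c_1c_2(m/\lambda)\log^2K\big).$$

Since $m/\lambda\ge\sqrt m$, it suffices to prove

$$\tau_m\le\sqrt{m+1}\,K^cH\theta^{m-i}\tau_i.\tag{32}$$

This is immediate if $\theta\ge1$, so assume that $1/K\le\theta<1$.

*Step 2.* Let $\xi=(\xi_1,\dots,\xi_{m+1})^T$, and choose $j\in\{1,\dots,m+1\}$ to maximize $|\xi_j|\theta^j$. We claim that

$$|\xi_j|=O_*(H\theta^{m-j}\|\xi\|).\tag{33}$$

This is clear if $j\ge m$. Otherwise, run (24) at $\zeta=0$ from $\hat{\mathbf c}_j=(0,-1)^T$, so that $\mathbf c_j=(\gamma_jd_j,s_j)^T$. For $\mathbf c=(a,b)^T$, write $[\mathbf c]_l=a\xi_{l+1}-b\xi_l$. By (10) and (24),

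$$[\mathbf c_l]_l-[\hat{\mathbf c}_{l+1}]_{l+1}=(\beta_ly_{l+1}-b_l)\xi_l.$$

By (25), (27), (28), and the choice of $j$,

$$[\mathbf c_l]_l-[\mathbf c_{l+1}]_{l+1}=O_*\big(\eta H\theta^{l-j}(|\xi_l|+|\xi_{l+1}|+|\xi_{l+2}|)\big)=O_*(\eta H|\xi_j|).$$

Summing over $j\le l<m$ gives

$$\gamma_jd_j\xi_{j+1}-s_j\xi_j=O_*(H\theta^{m-j}\|\xi\|)+O_*(m\eta H|\xi_j|).\tag{34}$$

*Step 3.* We repeat this argument in the opposite direction. Set

$$(v_l',w_l',\xi_l',\alpha_l')=(v_{m+1-l},w_{m+1-l},\xi_{m+1-l},\alpha_{m+1-l}),\qquad\gamma_l'=\beta_{m-l},\qquad\beta_l'=\gamma_{m-l}.$$

The proofs of Lemmas 4.2 and 4.3 used only the following facts:

- relations (7), (8), and (23);
- the norm bounds on the vectors and errors, and the bound $5\omega$ on the coefficients;
- $X_{ll}=1$ for $1\le l\le m$;
- the bound $2m\varepsilon\omega$ on the quantities in (12).

All of these, as well as the recurrence in (10), are preserved by the reversal, which interchanges the roles of $s$ and $t$.

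Run the reversed recursion from $(0,-1)^T$ at index $m+1-j$. Since $\beta_m'=\gamma_m'=0$, we have $\Pi_m'=\operatorname{diag}(1,0)$ and $\mathbf c_m'=0$. The end term therefore vanishes. Only entries $\xi_l$ with $l\le j$ occur, and these satisfy $|\xi_l|\le|\xi_j|$. In place of (34) we obtain

$$\beta_{j-1}d_j\xi_{j-1}-t_{j-1}\xi_j=O_*(m\eta H|\xi_j|).\tag{35}$$

By (10), and by (21) at $\zeta=0$, the left-hand sides of (34) and (35) add up to

$$(-\alpha_jd_j-s_j-t_{j-1})\xi_j=(1+O_*(\varepsilon))\xi_j.$$

Absorbing the small multiples of $\xi_j$ proves (33).

For $l\le i+1$ we now have $|\xi_l|\le|\xi_j|\theta^{j-l}=O_*(H\theta^{m-i}\|\xi\|)$. By (11), this gives (32). ∎

We are now ready for the main result.

**Theorem 4.5.** *Let FQMR satisfy Assumption 2.2, and let FGMRES start from the same initial guess and satisfy (13). Let $0<\delta<1/(2\kappa_2(B))$, and define $\omega,\rho,\lambda,K$ by (4)–(6). There is an absolute constant $C$ such that, for every integer $k\ge0$ with $k+\sqrt k+5\le m$,*

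$$\|r_m^{FQ}\|\le\exp\Big(C\,\frac m\lambda\log^2K\Big)\,\rho^{m-k}\Big(\|r_k^{FG}\|+\varepsilon K^{Ck}\|r_0\|\Big).$$

*Proof.* Let $\ell=k+\lceil\sqrt k\rceil+4$. Combine (9), Theorem 4.4 with $i=\ell-1$, and Theorem 3.4. Since $\ell-k\le\sqrt m+5$ and $1/\rho\le K$, each of the factors $\sqrt{m+1}$, $\rho^{-(\ell-k)}$, $K^{C\sqrt\ell}$, and $K^{C(\ell-k)}$ is at most $K^{c\sqrt m}$. They are absorbed into the exponential because $\sqrt m\le m/\lambda$. ∎

For $k\le\log(1/\varepsilon)/(2C\log K)$, the term added to $\|r_k^{FG}\|$ is at most $\sqrt\varepsilon\,\|r_0\|$. Exact preconditioning satisfies (13), so $r_k^{FG}$ may be replaced by the GMRES residual, and hence by the QMR residual. This gives counterparts of [16, Corollary 3.4 and Theorem 4.2] without a rank assumption. The choice $k=0$ gives a rate of convergence.

**Corollary 4.6.** *Under Assumption 2.2,*

$$\|r_m^{FQ}\|\le\Big(\rho\,e^{C(\log^2K)/\lambda}\Big)^m\|r_0\|.$$

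*In particular, $\|r_m^{FQ}\|\le\rho^{m/2}\|r_0\|$ if $\rho<1$, $\log^2(1/\varepsilon)\le m\le\varepsilon^{-1/4}$, and*

$$\log(1/\varepsilon)\,\log(1/\rho)\ge2C\log^2K.\tag{36}$$

In this range, $K$ depends on $m$ only through $\omega$. Thus, as long as $\omega$ stays bounded, the guaranteed convergence continues far below the level $\varepsilon$.

## 5. A family of examples

Condition (36) asks for an inner tolerance that is exponentially small in $1/\log(1/\rho)$. We now show that this is a property of the method. In this section, $O(\cdot)$ hides only absolute constants.

**Theorem 5.1.** *There are absolute constants $m_0$ and $\omega_0$ with the following property. Let $m\ge m_0$, $0<\varepsilon\le m^{-4}$, and $N=\lceil160\lambda\rceil$. There exist a system (1) with $M=I$ and $\kappa_2(A)\le N$, starting vectors, and preconditioners $M_i$ with $\|AM_i^{-1}-A\|\le\varepsilon\|A\|$, such that the following hold.*

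*(i) FQMR, with $z_i=M_i^{-1}v_i$ and $\tilde z_i=M_i^{-H}A^Hw_i$, performs $m$ steps without breakdown and has $\omega\le\omega_0$. Moreover, $\|r_i^{FQ}\|\ge\|r_0\|/(2N)$ for all $i\le m$.*

*(ii) For $\delta=1/(2N\|A\|)$ we have $\rho\le e^{-1/N}$.*

*(iii) Every FGMRES run satisfying (13) has $\|r_k^{FG}\|\le e^{-\lfloor k/N\rfloor}\|r_0\|$ for $k\le m$.*

*Proof. Step 1.* We first construct the Lanczos vectors in a function space. Let

$$h=20/N\le1/16,\qquad\zeta_0=1-1/N,\qquad G=\{\zeta:|\zeta|\le1,\ |\zeta-1|\ge h\}.$$

The positively oriented boundary $\Gamma$ of $G$ consists of an arc $\Gamma_0$ of the unit circle and an arc $\Gamma_1$ of the circle $|\zeta-1|=h$. Let $\mathcal H$ be the closure of the polynomials in $L^2(\Gamma,|d\zeta|/2\pi)$, and let $J$ be multiplication by $\zeta$.

Both $\Gamma_1$ and the missing arc of the unit circle have length at most $\pi h$. Hence the Gram matrix of the monomials differs from the identity by at most $h$ in each entry. For $i\ge1$, put

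$$\nu_i=\|\zeta^{i-1}\|,\qquad v_i=\zeta^{i-1}/\nu_i,\qquad\gamma_i=\nu_{i+1}/\nu_i.$$

The function

$$\chi(\zeta)=\Big(1+\frac{\zeta}{(1+h)^2}\Big)\exp\Big(\frac1{1+h}-\frac1{1+h-\zeta}\Big)$$

is analytic near the closed unit disk. It satisfies $\chi(0)=1$, $\chi'(0)=0$, and $|\chi|\le2e$ on that disk. On $\Gamma_1$ we have $\operatorname{Re}(1+h-\zeta)\ge h$ and $|1+h-\zeta|\le2h$, so there

$$|\chi|\le2e\cdot e^{-1/(4h)}=2e\cdot e^{-N/80}.$$

Let $\Gamma_*=\Gamma$ if $\lambda=\sqrt m$, and $\Gamma_*=\Gamma_0$ otherwise. For $1\le j\le m+1$, define $w_j\in\mathcal H$ by

$$w_j^Hf=\frac{\nu_j}{2\pi\mathrm i}\int_{\Gamma_*}\chi(\zeta)\zeta^{-j}f(\zeta)\,d\zeta.$$

In the first case, $|\zeta^{-j}|\le e^{2h(m+1)}\le e^{N/80}$ on $\Gamma_1$. Thus $\|w_j\|=O(1)$ in both cases. In the second case, $e^{-N/80}\le\varepsilon^2$. With $\gamma_0=0$ and $w_0=0$, we have in both cases

$$Jv_i=\gamma_iv_{i+1},\qquad w_i^HJ=\gamma_{i-1}w_{i-1}^H+O(\varepsilon^2),\qquad w_i^Hv_i=1+O(\varepsilon^2),\qquad w_i^Hv_{i\pm1}=O(\varepsilon^2).\tag{37}$$

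Indeed, the first relation is exact, and so is the second for $i\ge2$. The remaining relations are exact for $\Gamma_*=\Gamma$ by Cauchy's formula, and omitting $\Gamma_1$ changes them by $O(e^{-N/80})$.

*Step 2.* We pass to finite dimension. Let $\mathcal M_d$ be the closure of the polynomials divisible by $\zeta^d$. Its orthogonal complement $\mathcal H_d$ in $\mathcal H$ is finite dimensional.

If $f$ lies in every $\mathcal M_d$, then $\int_\Gamma f\zeta^p\,d\zeta=0$ for all integers $p$. By Walsh's theorem [20, Chapter II], polynomials in $\zeta$ and $1/\zeta$ are uniformly dense in the continuous functions on a Jordan curve enclosing the origin. Hence $f=0$. The orthogonal projectors onto $\mathcal H_d$ therefore converge strongly to the identity.

Let $J_d$ be the compression of $J$ to $\mathcal H_d$. By Runge's theorem, a rational function $\varphi$ with no poles in $G$ is a uniform limit of polynomials on $G$. Multiplication by $\varphi$ thus leaves $\mathcal H$ and $\mathcal M_d$ invariant. Its compression to $\mathcal H_d$ is then $\varphi(J_d)$, and

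$$\|\varphi(J_d)\|\le\max_G|\varphi|.\tag{38}$$

Put $A=J_d-\zeta_0I$. Since $J_d$ is a nilpotent contraction, $\zeta_0\le\|A\|\le2$. By (38), $\sigma_{\min}(A)\ge\operatorname{dist}(\zeta_0,G)\ge19/N$. Hence $\kappa_2(A)\le N$.

Project $v_i$ and $w_i$, for $i\le m+1$, onto $\mathcal H_d$, and renormalize the $v_i$. For large $d$, relations (37) still hold with $J_d$ in place of $J$, all with errors $O(\varepsilon^2)$. Any three consecutive $v_i$ have a Gram matrix within $1/2$ of the identity. We can therefore change each $w_i$ by $O(\varepsilon^2)$ so that $w_i^Hv_i=1$ and $w_i^Hv_{i\pm1}=0$ hold exactly, for indices in $\{1,\dots,m+1\}$.

*Step 3.* For $1\le i\le m$, take $\alpha_i=-\zeta_0$ and $\beta_i=\beta$, where $0<\beta\le\varepsilon^2$, and keep the $\gamma_i$ of Step 1. Define $f_i$ and $g_i$ by (7) and (8) with $B=A$. These vectors are $O(\varepsilon^2)$, and $w_i^Hf_i=g_i^Hv_i=\alpha_i-w_i^HAv_i$. The matrix

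$$E_i=f_iw_i^H+v_ig_i^H-(g_i^Hv_i)v_iw_i^H$$

thus satisfies $E_iv_i=f_i$, $w_i^HE_i=g_i^H$, and $\|E_i\|=O(\varepsilon^2)$. Recall that $N\le161\log(1/\varepsilon)$. For $m_0$ large, $\|E_i\|\le\varepsilon\|A\|$ and $A+E_i$ is nonsingular.

Set $M_i=(A+E_i)^{-1}A$, $b=v_1$, and $x_0=0$. By induction, Algorithm 2.1 generates exactly the vectors and coefficients above. In particular, it does not break down, and $\omega=O(1)$.

Let $d\to\infty$ and $\beta\to0$. By (10), $\xi_l\to\zeta_0^{l-1}\nu_1/\nu_l$. The limit of $\tau_i^{-2}$ is therefore at most $\frac{17}{15}N$. The sum $\sum_{l\le i+1}\bar\xi_lv_l$ tends in $\mathcal H$ to a polynomial $f$ with $f(0)=1/\nu_1$. Cauchy's formula gives $|f(0)|\le\nu_1\|f\|/(1-h)$, so $\|f\|\ge\frac{15}{17}$. By (11), the limit of $\|r_i^{FQ}\|$ is at least $(15/17)^2/N$. Fixing $d$ large and $\beta$ small proves (i).

*Step 4.* Let $p(\zeta)=(1-\zeta^N)/(1-\zeta)$ and $P(\zeta)=p(\zeta+\zeta_0)/p(\zeta_0)$. We have $p(\zeta_0)\ge N(1-1/e)$. Within distance $1/N$ of $G$, we have $|p|\le N(1+e)/19$. By (38), the set $\Lambda+\zeta_0$ lies within that distance of $G$. Hence both $\max_\Lambda|P|$ and $\|P(A)\|$ are at most

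$$\frac{1+e}{19(1-1/e)}<0.31.$$

This proves (ii).

By Lemma 3.2, $r_k^{FG}$ is a GMRES residual for a matrix $A+E$ with $\|E\|\le2\sqrt m\,\varepsilon\le2\varepsilon^{7/8}$. For $m_0$ large we have $\|E\|\le1/N$, and expanding the powers of $J_d+E$ gives $\|P(A+E)-P(A)\|=O(N\|E\|)\le0.05$. Thus $\|P(A+E)\|\le1/e$, and the polynomial $P^{\lfloor k/N\rfloor}$ proves (iii). ∎

Suppose that the exponential factor in Theorem 4.5 is replaced by a number $F$. For these examples, the case $k=0$ forces

$$F\ge\frac{e^{m/N}}{4N}\ge\exp(cm/\lambda)$$

for large $m$. Here $K=O(\lambda^3)$, so Theorem 4.5 gives $F=\exp(O((m/\lambda)\log^2\lambda))$. The two exponents agree up to a factor $O(\log^2\lambda)$, both when $\lambda=\sqrt m$ and when $\lambda=\log(1/\varepsilon)$.

In the latter case the examples satisfy $\log(1/\varepsilon)\log(1/\rho)\ge1/161$, so the right-hand side of (36) cannot be replaced by $1/161$. They also satisfy $\varepsilon\le\exp(-\kappa_2(A)/161)$. Thus FQMR can stall for $\lfloor\varepsilon^{-1/4}\rfloor$ steps with an inner tolerance that is exponentially small in the condition number, while FGMRES converges geometrically. The $M_i$ are worst-case choices, and we do not claim that a particular inner solver produces them.

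## 6. Conclusions

For $m\le\varepsilon^{-1/4}$ steps without breakdown, we have compared FQMR with FGMRES without assuming that the Lanczos vectors are independent. The condition number of the basis and the unspecified vectors of Theorem 3.1 are replaced by the local quantity $\omega$, the inner tolerance, and a pseudospectrum of the preconditioned matrix. The bound yields a rate of convergence, and its exponent is optimal up to a squared logarithm.

The comparison has a delay of about $\sqrt k$ steps, and we have not optimized the absolute constants. When the basis is well conditioned, $\kappa_2(V_{m+1})$ can be smaller than our factor. It remains to close the logarithmic gap and to find conditions that bound $\omega$ in advance.
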